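# Limits of Memory and Periodic Gains for Accelerated Consensus Over Known Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dai, Yi and Chai proved that a constant-gain protocol with memory cannot beat the rate $\gamma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ if it must serve all networks whose nonzero Laplacian eigenvalues lie in $[\alpha,\kappa\alpha]$. We show that this barrier essentially survives when the protocol is tuned to the network, has unlimited memory and uses periodic gains. Networks are undirected and weighted, and all agents share the same real gains. There are three results. (i) On one explicit network of $N$ agents, every protocol of period at most $N/2-1$ has rate at least $\gamma N^{-C/N}$, with $C$ absolute. (ii) For a fixed period $p$, $\kappa\ge2$ and $N\ge(2p)^C\ln\kappa$, the best convergence time on the worst network is $\sqrt\kappa\exp(-\Theta_p(\ln^2\kappa/N))$. (iii) Memory can make the rate arbitrarily small on every network of $N$ agents exactly when $p\ge N-2$. The first two results follow from bounds for individual networks that are uniform in the memory depth.

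## I. Introduction

In average consensus, agents that talk only to their neighbours must agree on the mean of their initial values. Three ways of speeding this up have been studied at length. The first is to optimize the edge weights [1].

The second is to vary the gains in time. With one gain per distinct nonzero Laplacian eigenvalue, agreement is reached in finite time [2]. Short periods combined with momentum can exploit gaps in the spectrum [3].

The third is memory [4]. Sarlette [5] and Yi et al. [6] showed that one tap of node memory is optimal when the eigenvalues are only known to lie in $[\alpha,\beta]$. Dai, Yi and Chai [7] added state deviation memory. They proved that the optimal worst-case rate at every depth $M\ge1$ is still
$$\gamma=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad\kappa=\beta/\alpha .\tag{1}$$
They also found that two taps beat (1) on stars. For quadratic optimization, the same worst-case bound was obtained in [8] and, for periodic methods, in [9].

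These worst-case theorems require stability at every point of $[\alpha,\beta]$. They give no bound when the designer knows the network, since only finitely many points then matter. Is (1) merely the price of not knowing the network? And how much can memory add to time-varying gains, a comparison left unresolved in [5]? This paper gives the following answers.

(i) On every network with at least $2p+1$ distinct nonzero eigenvalues, memory improves the best contraction per period by at most a polynomial in $p$ times a logarithm of the inverse eigenvalue separation (Theorem 1). If all spectral gaps are small, we determine the gain over (1) up to a factor polynomial in $p$ (Theorem 2).

(ii) The worst-case theorem of [7] remains true with its quantifiers exchanged and with periods up to $N/2-1$, apart from a loss that vanishes as $N\to\infty$. For a fixed period, of order $\ln^2\kappa$ agents are necessary and sufficient to force a convergence time of order $\sqrt\kappa$ (Theorem 3, the main result).

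(iii) We find how many distinct eigenvalues are compatible with arbitrarily small rates (Theorem 4).

Several tools are borrowed. Design by conformal mapping comes from [10], and the link between simultaneous stabilization and omitted values is surveyed in [11]. Lemma 3 is a quantitative form of the classical normality of holomorphic curves that omit $2n+1$ hyperplanes [12]. Its proof follows the potential-theoretic method of Eremenko and Sodin [13], with constants kept polynomial in $n$. For $p=1$, Theorem 2 concerns functions omitting points on a circle, for which sharp derivative bounds appear in [14].

Section II sets up the problem. Section III treats a given network, and Section IV treats the worst case and the special cases. Examples and conclusions follow in Sections V and VI.

## II. Problem statement

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and $\mathbb D$ is the open unit disc.

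### A. Graph theory

A network is a connected undirected graph on $N$ agents with positive edge weights. Its Laplacian $L$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. Let $\Sigma$ be the set of distinct nonzero eigenvalues. The next fact is standard.

**Lemma 1.** Every list $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ is the Laplacian spectrum of a network.

*Proof.* Let $\Pi_l$ be the Laplacian of the complete graph on the first $l$ agents with weights $1/l$. These are orthogonal projections of rank $l-1$ with nested ranges. Take $L=\sum_{j=2}^N(\lambda_j-\lambda_{j-1})\Pi_{N-j+2}$. ∎

### B. The protocol

A protocol of depth $M$ and period $p$ is
$$x(k+1)=x(k)+\sum_{l=0}^M\big(\theta_l(k)I-\varepsilon_l(k)L\big)x(k-l),\tag{2}$$
where the gains are real and $p$-periodic in $k$, and $\sum_l\theta_l(k)=0$. The initialization $x(-M)=\dots=x(0)$ keeps the average constant.

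The case $p=1$ is the protocol of [7], except that we place no sign condition on $\varepsilon_l$. Our lower bounds on rates therefore cover nonnegative $\varepsilon_l$, while our constructions may use both signs.

### C. Convergence rate

On an eigenvector of $L$ with eigenvalue $\lambda$, step $k$ of (2) acts on the last $M+1$ values by a companion matrix $\Gamma_k(\lambda)$. Only its first row depends on $\lambda$, and it does so affinely. Put $\Phi=\Gamma_{p-1}\cdots\Gamma_0$, and write $\rho$ for the spectral radius.

**Definition 1.** The rate of a protocol is $\max_{\lambda\in\Sigma}\rho(\Phi(\lambda))^{1/p}$. Its infimum over all depths and all gains of period $p$ is $r^{(p)}(\Sigma)$. The convergence time of a rate $r<1$ is $T=(1+r)/(1-r)$.

For $p=1$ this is the rate used in [7]. The rate (1) has $T=\sqrt\kappa$. Clearly $r^{(p)}\le r^{(1)}$, and enlarging $\Sigma$ cannot decrease $r^{(p)}$.

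**Lemma 2.** (a) If $d$ is a multiple of $p$, then $q(w,\lambda)=\det(I-w\Phi(\lambda)^{d/p})$ satisfies
$$q(0,\lambda)=1,\qquad q(1,0)=0,\qquad\deg_\lambda q\le d.\tag{3}$$
(b) Suppose a real polynomial $q$ satisfies (3) with $d=p$ and has no zero with $|w|<r^{-p}$, $\lambda\in\Sigma$. Then $r^{(p)}(\Sigma)\le r$.

*Proof.* (a) Each $\Gamma_k(0)$ fixes the all-ones vector, so $q(1,0)=0$. Give each of the $d$ factors its own variable in place of $\lambda$. Each variable enters through a matrix of rank at most one, so the determinant is affine in it.

(b) Write $q=1-\sum_{i=0}^{n-1}w^{i+1}P_i(\lambda)$, so that $\sum_iP_i(0)=1$, and expand
$$P_i(\lambda)=P_i(0)+\lambda\sum_{j=0}^{p-1}e_{ij}(1-\lambda)^j.$$
In the first $p-1$ steps of each period, set $x(k+1)=(I-L)x(k)$. In the last step, set
$$x((l+1)p)=\sum_iP_i(0)\,x((l-i)p)+L\sum_{i,j}e_{ij}\,x((l-i)p+j).$$
This has the form (2) with $M=np-1$. For $l\ge n-1$ it gives $x((l+1)p)=\sum_iP_i(L)x((l-i)p)$.

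An eigenvalue $z\ne0$ of $\Phi(\lambda)$ yields a nonzero modal solution with $\hat x(k+p)=z\hat x(k)$. Here $\hat x(0)\ne0$, since $\hat x(j)=(1-\lambda)^j\hat x(0)$ for $0\le j<p$. Hence $q(1/z,\lambda)=0$, and $|z|\le r^p$ for $\lambda\in\Sigma$. ∎

## III. Optimal long memory scheme on a given network

### A. What memory adds to periodic gains

The next lemma makes no assumption on the degree in $w$. This is why our bounds do not depend on $M$.

**Lemma 3.** Let $n\ge1$. Let a finite set $X\subset\mathbb C$ contain $2n+1$ points with mutual distances at least $\Delta\operatorname{diam}X>0$. Let $Q(w,x)$ be a polynomial of degree at most $n$ in $x$, with coefficients holomorphic in $w\in\mathbb D$. Suppose that $Q\ne0$ on $\mathbb D\times X$ and $\frac12\le|Q(0,x)|\le2$ on $X$. Put $B=(2n)^C\ln(2/\Delta)$. Then for each $|w|\le1/B$ there is a number $g\ne0$ with
$$\left|\frac{Q(w,x)}{g\,Q(0,x)}-1\right|\le B|w|\qquad(x\in X).$$

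*Proof.* Let $x_1,\dots,x_k$, $k=2n+1$, be the separated points. The functions $u_j=\ln|Q(\cdot,x_j)|$ are harmonic. Put $U=\max_ju_j$ and $K=n\ln(2/\Delta)$. Lagrange interpolation at any $n+1$ of the points, indexed by $I$, gives
$$\ln|Q(w,x)|\le\max_{j\in I}u_j(w)+K\qquad(x\in X).\tag{4}$$
Call $j$ *leading* at $w$ if $u_j(w)\ge U(w)-K$. By (4), at most $n$ indices fail to be leading at a given point. Hence any two points share a leading index.

Let $\nu$ be the Riesz measure of the subharmonic function $U$. Take a disc $D$ whose concentric dilate $4D$ has closure in $\mathbb D$, and put $S=\nu(4D)+K$.

*Step 1: a harmonic majorant.* Let $h$ be the least harmonic majorant of $U$ on $4D$. Then $h-U$ is the Green potential of $\nu$ in $4D$, and its mean over $\partial D$ is at most $S\ln4$. So some $h-u_j$ is at most $S\ln4$ at some point of $\partial D$.

All the functions $h-u_j$ are nonnegative and harmonic. Harnack's inequality first gives $h-U\le CS$ on $3D$. Applied again, it gives
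$$0\le h-U\le h-u_j\le C_1S\quad\text{on }3D\tag{5}$$
for every $j$ that is leading somewhere on $\partial D$. Here $C_1$ is absolute.

*Step 2: small values are rare.* For each $\epsilon\in(0,1)$ there is $b=b(\epsilon)\ge1$ with the following property. Let $v$ be harmonic with $|v|\le C_1$ on $3D$ and $\max_{\partial D}|v|\ge\epsilon$. Then $|v|\le\tau$ holds on at most a fraction $b\tau^{1/b}$ of $\partial D$.

To see this, take $D=\mathbb D$. The Fourier coefficients of $v(e^{it})$ are at most $C_13^{-|l|}$ in modulus. So this function extends holomorphically to $|\operatorname{Im}t|<\ln2$, with modulus at most $5C_1$. Map this strip onto $\mathbb D$, preserving the real axis and sending a real point with $|v|\ge\epsilon$ to $0$. The period centred at that point goes to a fixed segment $[-a,a]$, with bounded distortion.

By Jensen's formula there are at most $n_0(\epsilon)$ zeros in the disc of radius $(1+a)/2$. Divide by their Blaschke product. The quotient is bounded by $5C_1$, has modulus at least $\epsilon$ at $0$, and has no zero in that disc. By Harnack's inequality its modulus on $[-a,a]$ is bounded below in terms of $\epsilon$. Thus, for small $\tau$, the inequality $|v|\le\tau$ holds only within $O_\epsilon(\tau^{1/n_0})$ of the zeros. This proves the claim.

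*Step 3: decay of mass.* Among the indices in (5), call $j,l$ *close* if $|u_j-u_l|<\epsilon S$ on $\partial D$. Let $Z\subset\partial D$ be the set where two indices that are not close are both leading. At such a point $|u_j-u_l|\le K$. By Step 2, $Z$ occupies at most a fraction $k^2b(K/S)^{1/b}$ of $\partial D$.

Suppose $S>(bk^2/\epsilon)^bK$, so that this fraction is below $\epsilon$. Fix $w_1\in\partial D\setminus Z$ and an index $j_0$ leading there. For $w\in\partial D\setminus Z$, take $l$ leading at both $w$ and $w_1$. An index attaining $U(w)$ is close to $l$, and $l$ is close to $j_0$. So $U-u_{j_0}\le2\epsilon S$ on $\partial D\setminus Z$, while $U-u_{j_0}\le C_1S$ on $Z$ by (5).

Since $U-u_{j_0}\ge0$ at the centre of $D$, Jensen's formula gives $\nu(\frac12D)\ln2\le(2+C_1)\epsilon S$. Whatever the size of $S$, we therefore have
$$\nu(\tfrac12D)\le C\epsilon\big(\nu(4D)+K\big)+(bk^2/\epsilon)^bK.\tag{6}$$

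*Step 4: conclusion.* For $|w|<\frac12$, let $D_w$ be the disc with centre $w$ and radius $(\frac12-|w|)/16$. The number $V=\sup_w\nu(D_w)$ is finite. Each $8D_w$ is covered by a bounded number of discs $D_{w'}$. Hence (6), with $\frac12D=D_w$, gives
$$V\le C\epsilon(V+K)+(bk^2/\epsilon)^bK.$$
Fixing a small absolute $\epsilon$ yields $V\le k^CK$.

Apply Step 1 with $4D=D_0$. Then $h(0)\le U(0)+k^CK$. Let $g$ be holomorphic on $D_0$ with $g(0)=1$ and $\ln|g|=h-h(0)$. For $x\in X$, let $F$ be the logarithm of $Q(w,x)/(g(w)Q(0,x))$ with $F(0)=0$. By (4) and the bounds on $Q(0,\cdot)$, we have $\operatorname{Re}F\le k^CK$ on $D_0=\{|w|<1/32\}$. The Borel–Carathéodory inequality gives $|F(w)|\le128k^CK|w|$ for $|w|\le1/64$. The lemma follows by exponentiating. ∎

Define
$$E_d(\Sigma)=\min\Big\{\max_{\lambda\in\Sigma}|P(\lambda)|:\ P\text{ real},\ \deg P\le d,\ P(0)=1\Big\}.$$

**Theorem 1.** Let $d$ be a multiple of $p$. Suppose $\Sigma$ contains $2d+1$ points with mutual distances at least $\Delta(\lambda_N-\lambda_2)>0$. Then
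$$\left(\frac{E_d(\Sigma)}{(2d)^C\ln(2/\Delta)}\right)^{1/d}\le r^{(p)}(\Sigma)\le E_p(\Sigma)^{1/p}.$$
The upper bound is the rate of a protocol without memory.

*Proof.* Let $r$ exceed the rate of some protocol, and take $q$ from Lemma 2(a). Lemma 3 applies to $Q(w,\lambda)=q(r^{-d}w,\lambda)$ with $X=\Sigma$ and $n=d$.

If $r^d\le1/B$, use it at $w=r^d$. The polynomial $P=1-q(1,\cdot)/g$ has $P(0)=1$ and $|P|\le Br^d$ on $\Sigma$. Taking real parts of its coefficients gives $E_d\le Br^d$. If $r^d>1/B$, the same inequality holds because $E_d\le1$.

For the upper bound, note that $E_p>0$ and that a minimizer has only real zeros. Indeed, subtracting a small multiple of $\lambda$ from a positive quadratic factor would lower the maximum. So the minimizer is a product $\prod_k(1-\varepsilon_0(k)\lambda)$, which (2) realizes with $M=0$. ∎

**Remark 1.** With $d=p$, the theorem determines the best contraction per period up to the factor $(2p)^C\ln(2/\Delta)$. Theorem 4 shows that $2p+1$ points cannot be replaced by $2p$.

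### B. The gain over the one-tap scheme

Write $\Sigma=\{\alpha=\sigma_0<\dots<\sigma_m=\beta\}$ with $m\ge1$, and let $\gamma$ be as in (1). By [7, Theorem 1], $\gamma$ is the best rate on this network with one tap and constant gains. We measure the spectral gaps by $g_j=\phi(\sigma_j)-\phi(\sigma_{j-1})$, where
$$\phi(\lambda)=\pi\,\frac{\int_\alpha^\lambda\omega}{\int_\alpha^\beta\omega},\qquad\omega=\frac{d\lambda}{\sqrt{\lambda(\lambda-\alpha)(\beta-\lambda)}}.$$
Thus $\sum_jg_j=\pi$.

We measure rates by the conformal modulus $\mu(r)$ of $\mathbb D\setminus[0,r]$, normalized so that $\{1<|z|<e^a\}$ has modulus $a$. The function $\mu$ is decreasing. Set $\mu(0)=\infty$ and $\mu_0=\mu(\gamma)$.

The function
$$\Lambda(\zeta)=\frac{\alpha+\beta}2-\frac{\beta-\alpha}4\Big(\zeta+\frac1\zeta\Big)$$
maps the unit circle onto $[\alpha,\beta]$, and $\Lambda(\gamma)=0$. Call the points of $\Lambda^{-1}(\Sigma)$ *nodes*. For a protocol with rate at most $r$, where $r>0$, put
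$$\psi(\zeta)=\tfrac1p\ln\rho\big(\Phi(\Lambda(\zeta))\big)-\ln r.$$
This function is subharmonic on $\mathbb C\setminus\{0\}$, by Vesentini's theorem on the logarithm of the spectral radius [15]. It satisfies $\psi(1/\bar\zeta)=\psi(\zeta)$, and
$$\psi\le0\text{ at nodes},\qquad\psi(\gamma)\ge\ln\tfrac1r,\qquad\psi(\zeta)\le\ln\tfrac1{|\zeta|}+O(1)\ \ (\zeta\to0).\tag{7}$$

**Lemma 4** (Pommerenke [16]). If $J\subset\mathbb C$ is compact and connected with positive diameter, and $\deg P\le n$, then $\max_J|P'|\le2en^2\max_J|P|/\operatorname{diam}J$.

**Lemma 5.** There is $A=(2p)^C$ with the following property. Let $J$ be a closed arc of the unit circle, of length $|J|\le1/A$, in which every closed subarc of length $|J|/A$ contains a node. If $\zeta_0\in J$ and $\psi(\zeta_0)>0$, then
$$\psi(\zeta)\ge(1+1/A)\,\psi(\zeta_0)\quad\text{for some }\zeta\text{ with }|\zeta-\zeta_0|<A|J|.$$

*Proof.* Suppose not. Put $\psi_0=\psi(\zeta_0)$, and let $z_0$ be an eigenvalue of $\Phi(\Lambda(\zeta_0))$ of largest modulus. By Lemma 2(a),
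$$Q(s,\zeta)=\zeta^p\det\!\big(I-z_0^{-1}e^{p\psi_0(1-s)}\Phi(\Lambda(\zeta))\big)$$
is a polynomial of degree at most $2p$ in $\zeta$. It vanishes at $(1,\zeta_0)$. It is nonzero whenever $\zeta\ne0$ and $\psi(\zeta)<\psi_0\operatorname{Re}s$. In particular it is nonzero at all nodes for $\operatorname{Re}s>0$.

For $s_1=1+1/A$, the polynomial $Q(s_1,\cdot)$ has no zero in $|\zeta-\zeta_0|<A|J|$. Rescale $Q$ so that $Q(s_1,\zeta_0)=1$. Factoring it shows that, for $A\ge70p^2$,
$$|Q(s_1,\zeta)-1|\le(1+1/A)^{2p}-1\le0.1\qquad(\zeta\in J).$$

Cut $J$ into $8p+1$ equal arcs and pick a node in every other one. This shows that the nodes in $J$ meet the hypothesis of Lemma 3 with $n=2p$ and $\Delta=1/(16p+2)$. Apply that lemma in the variable $w=(s-s_1)/(s+s_1)$, and take $A\ge5B$. The point $s=1$ has $|w|<1/(2A)$. So for some $g\ne0$, the polynomial $P=1-Q(1,\cdot)/g$ satisfies $|P|\le\frac14$ at the nodes in $J$.

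Lemma 4 now gives
$$\max_J|P|\le\tfrac14+\frac{35p^2}{A}\max_J|P|,$$
and hence $\max_J|P|\le\frac12$. This contradicts $P(\zeta_0)=1$. ∎

**Theorem 2.** (i) For every network with $\lambda_2<\lambda_N$ and every period $p$,
$$\mu\big(r^{(p)}(\Sigma)\big)-\mu_0\ge\frac1{24\pi}\sum_jg_j\min\{g_j,2\mu_0\}.$$
(ii) There is $R=(2p)^C$ such that, if $R\max_jg_j\le\min\{1,\mu_0\}$, then
$$\frac1{24\pi}\sum_jg_j^2\le\mu\big(r^{(p)}(\Sigma)\big)-\mu_0\le R^2\sum_jg_j^2 .$$

*Proof.* By the Schwarz–Christoffel formula, $\phi\circ\Lambda$ maps the upper half of $\mathbb D$ onto a rectangle of width $\pi$. By reflection, its inverse extends to a conformal map
$$f:\{|\operatorname{Im}t|<\mu_0\}/2\pi\mathbb Z\ \longrightarrow\ \mathbb C\setminus\big([0,\gamma]\cup[1/\gamma,\infty)\big).$$
It sends the real line to the unit circle and $\{\operatorname{Im}t>0\}$ to $\mathbb D\setminus[0,\gamma]$. It satisfies $f(\bar t)=1/\overline{f(t)}$. The nodes correspond to the points $\pm\phi(\sigma_j)+2\pi\mathbb Z$, which cut $\mathbb R$ into *gaps* of lengths $g_j$.

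For a continuous, even, $2\pi$-periodic function $y$ with $0\le y\le\mu_0$, let $\bar y$ be its mean and put
$$\Omega_y=[0,\gamma]\cup f\big(\{-y(\operatorname{Re}t)<\operatorname{Im}t<\mu_0\}\big).$$
This simply connected domain contains $\mathbb D$ and is symmetric about $\mathbb R$. Let $F_y:\mathbb D\to\Omega_y$ be the Riemann map with $F_y(0)=0$ and $F_y'(0)>0$. It has real coefficients. Put $r_y=F_y^{-1}(\gamma)$. Then $\mu(r_y)$ is the modulus of the ring $\{-y(\operatorname{Re}t)<\operatorname{Im}t<\mu_0\}/2\pi\mathbb Z$.

(i) Let $y$ be the distance to the nearest endpoint of a gap, truncated at $\mu_0$. Then $\Omega_{y/3}$ contains no node. Let $H(w)$ be a Taylor polynomial of $F_{y/3}(r_{y/3}w)$, rescaled so that $H(1)=\gamma$. Set
$$q(w,\lambda)=1+H(w)^2+\frac{4\lambda-2(\alpha+\beta)}{\beta-\alpha}H(w).$$
This satisfies (3) with $d=1$, and $q(w,\Lambda(\zeta))=(H(w)-\zeta)(H(w)-\bar\zeta)$ at each node $\zeta$. Given $r>r_{y/3}$, the polynomial $H$ omits the nodes on $|w|\le1/r$ once its degree is large. By Lemma 2(b), $r^{(p)}\le r^{(1)}\le r_{y/3}$.

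On the ring belonging to $y/3$, write $\tau=\operatorname{Im}t$. Consider the function equal to $\tau$ for $\tau\ge y$ and to $(3\tau+y)/4$ for $\tau\le y$. Its boundary values are $0$ and $\mu_0$. Since $|y'|\le1$, its Dirichlet integral is at most
$$\int_0^{2\pi}\Big(\mu_0-y+\tfrac58\cdot\tfrac43y\Big)=2\pi(\mu_0-\bar y/6).$$
Dirichlet's principle gives $\mu(r_{y/3})\ge\mu_0^2/(\mu_0-\bar y/6)\ge\mu_0+\bar y/6$. Finally, $\bar y\ge\frac1{4\pi}\sum_jg_j\min\{g_j,2\mu_0\}$.

(ii) The left inequality is (i). For the right one, take $R\ge400A^3$ with $A$ from Lemma 5, and put
$$y(t)=\max_{\text{gaps }I}\big(R|I|-\operatorname{dist}(t,I)\big).$$
This function is positive, 1-Lipschitz and at most $\min\{1,\mu_0\}$. Summing the positive parts of the terms gives $\bar y\le R^2\sum_jg_j^2$. The ring has area $2\pi(\mu_0+\bar y)$, and each closed curve around it has length at least $2\pi$. The length–area inequality gives $\mu(r_y)\le\mu_0+\bar y$. It remains to prove $r\ge r_y$ whenever some protocol has rate at most $r$, $r>0$.

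Let $G=-\ln|F_y^{-1}|$ be the Green function of $\Omega_y$ with pole $0$. It is positive on the unit circle. Put
$$b=\max\Big\{1,\ \max_{|\zeta|=1}\psi(\zeta)/G(\zeta)\Big\}.$$
By (7) and the maximum principle, $\psi\le bG$ on $\overline{\mathbb D}\setminus\{0\}$.

Suppose $b>1$, with the maximum attained at $\zeta_0=f(t_0)$, $t_0\in\mathbb R$. Put $h=y(t_0)/R$ and $a=|f'(t_0)|$. The function $G\circ f$ is positive and harmonic on $|t-t_0|<Rh/2$. Harnack's inequality and the symmetry $\psi(f(\bar t))=\psi(f(t))$ give
$$\psi(f(t))<(1+1/A)\psi(\zeta_0)\qquad(|t-t_0|<64A^2h).\tag{8}$$

The map $f$ is univalent on $|t-t_0|<Rh$. By Koebe's distortion theorem, $a/2\le|f'|\le2a$ on $[t_0-4Ah,t_0+4Ah]$. The image $J$ of this interval thus satisfies $4aAh\le|J|\le16aAh$. By the definition of $y$, every gap meeting the interval has length at most $2h$. So every closed subarc of $J$ of length $|J|/A$ contains a node.

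By Koebe's one-quarter theorem, the image of the disc in (8) contains $\{|\zeta-\zeta_0|<A|J|\}$. Since $f$ omits $0$, this also gives $A|J|\le1$. Now (8) contradicts Lemma 5.

Therefore $b=1$, and $\ln(1/r)\le\psi(\gamma)\le G(\gamma)=\ln(1/r_y)$. ∎

## IV. The worst case over known networks and special cases

Fix $0<\alpha<\beta$, with $\kappa$ and $\gamma$ as in (1). Define
$$\gamma_N^{(p)}=\sup r^{(p)}(\Sigma),$$
where the supremum runs over networks of $N$ agents with $\Sigma\subset[\alpha,\beta]$. Let $T_N^{(p)}$ be the corresponding convergence time. In [7] the protocol is chosen before the network. Here its gains and its depth are chosen afterwards.

**Lemma 6** ([17, Ch. 5]). Let $\mathcal K$ be the complete elliptic integral of the first kind. For $0<r<1$,
$$\ln\frac1r<\mu(r)<\ln\frac4r,\qquad\mu(r)\,\mu\Big(\frac{1-r}{1+r}\Big)=\frac{\pi^2}2,\qquad-r\mu'(r)=\frac{\pi^2}{4(1-r^2)\mathcal K(r)^2}.$$

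**Theorem 3.** (i) For each $N\ge4$ there is a network of $N$ agents, with $\lambda_2=\alpha$ and $\lambda_N=\beta$, on which every protocol of any depth and any period $p\le N/2-1$ has rate at least $\gamma N^{-C/N}$. For these periods,
$$\gamma N^{-C/N}\le\gamma_N^{(p)}\le\gamma .$$
(ii) If $\kappa\ge2$ and $N\ge(2p)^C\ln\kappa$, then
$$\sqrt\kappa\,\exp\Big(-(2p)^C\,\frac{\ln^2\kappa}N\Big)\le T_N^{(p)}\le\sqrt\kappa\,\exp\Big(-c\,\frac{\ln^2\kappa}N\Big).$$

*Proof.* (i) The one-tap protocol of [7] gives $\gamma_N^{(p)}\le\gamma$. For the lower bound, use Lemma 1 to realize the eigenvalues $\Lambda(e^{i\pi j/(N-2)})$, $0\le j\le N-2$. Their mutual distances are at least $(\beta-\alpha)/N^2$. Let $d$ be the largest multiple of $p$ with $2d\le N-2$. Then $d>(N-2)/4\ge N/8$.

Let $P$ be real with $\deg P\le d$ and $P(0)=1$, and put $\|P\|=\max_{[\alpha,\beta]}|P|$. Bernstein's inequality for the trigonometric polynomial $P(\Lambda(e^{it}))$ gives
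$$\|P\|\le\max_\Sigma|P|+\frac{\pi d}{2(N-2)}\|P\|\le\max_\Sigma|P|+\frac\pi4\|P\|.$$
The maximum principle for $\zeta^dP(\Lambda(\zeta))$, at $\zeta=\gamma$, gives $\|P\|\ge\gamma^d$. Hence $E_d\ge\gamma^d/5$. Theorem 1 with $\Delta=N^{-2}$ yields $r^{(p)}\ge\gamma N^{-C/N}$.

(ii) Put $\delta=\mu(\gamma_N^{(p)})-\mu_0$. By Lemma 6, $\mu_0=\pi^2/(2\mu(\kappa^{-1/2}))$ lies between $c/\ln\kappa$ and $C/\ln\kappa$.

Given any admissible $\Sigma$, adjoin $\alpha$ and $\beta$ to it. There are then at most $N$ gaps $g_j$, so those of length at least $\pi/(2N)$ have total length at least $\pi/2$. Theorem 2(i) gives $\delta\ge\frac1{32}\min\{1/N,\mu_0\}$.

Conversely, realize $N-1$ eigenvalues with all $g_j=\pi/(N-2)$. If the constant in the hypothesis on $N$ is large enough, Theorem 2(ii) applies and
$$\frac1{32N}\le\delta\le\frac{\pi^2R^2}{N-2}\le\mu_0 .\tag{9}$$

Write $T=T_N^{(p)}$. By Lemma 6,
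$$\mu(\kappa^{-1/2})-\mu(1/T)=\frac{\pi^2\delta}{2\mu_0(\mu_0+\delta)}.$$
The right side is within constant factors of $\delta\ln^2\kappa$. Since $\mu(\gamma_N^{(p)})\le2\mu_0\le C$, we have $1/T\le1-c$. On $(0,1-c]$, the function $-r\mu'(r)$ lies between two positive constants. So the left side is within constant factors of $\ln(\sqrt\kappa/T)$. Now (9) gives the result. ∎

**Remark 2.** The worst-case rate of any single protocol is at least $\gamma_N^{(p)}$ for every $N$. Letting $N\to\infty$ in (i) recovers [7, Theorem 2] and its periodic version.

**Remark 3.** Fix $p$ and let $\kappa\to\infty$. Since $T_N^{(p)}$ is nondecreasing in $N$, part (ii) shows that $T_N^{(p)}/\sqrt\kappa\to1$ exactly when $N/\ln^2\kappa\to\infty$. The ratio tends to $0$ exactly when $N/\ln^2\kappa\to0$.

We now turn to the networks on which, as on stars, memory is most effective.

**Lemma 7** (Bloch–Cartan [12, Ch. VIII]). Let $k\ge3$, and let $Y$ be the set of projective points $[y_1:\dots:y_k]$ with $\sum_jy_j=0$ and all $y_j\ne0$. Suppose no nonempty proper subsum of the coordinates of $a\in Y$ vanishes. Then the holomorphic maps $\mathbb D\to Y$ sending $0$ to $a$ are equicontinuous at $0$.

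**Theorem 4.** (i) $r^{(p)}(\Sigma)=0$ whenever $|\Sigma|\le p+1$, and also for some $\Sigma$ with $|\Sigma|=2p$.

(ii) $r^{(p)}(\Sigma)>0$ whenever $|\Sigma|\ge2p+1$, and also for almost every $\Sigma$ of any fixed size at least $p+2$.

In particular, $\gamma_N^{(p)}=0$ if and only if $p\ge N-2$.

*Proof.* (i) If $|\Sigma|=1$, the constant gain $1/\lambda_2$ has rate $0$. Otherwise, suppose a real polynomial $P$ of degree at most $p$ takes only the values $0,1$ on $\Sigma$ and has $P(0)>1$. Put
$$q(w,\lambda)=1-P(\lambda)+P(\lambda)(1-t_nw)^n,\qquad t_n=1-\big(1-1/P(0)\big)^{1/n}.\tag{10}$$
This satisfies (3), so Lemma 2(b) gives $r^{(p)}\le t_n^{1/p}\to0$.

If $|\Sigma|\le p+1$, take the Lagrange polynomial equal to $1$ at $\min\Sigma$ and to $0$ on the rest of $\Sigma$. For the second claim, define $P$ by
$$P(\Lambda(\zeta))=\tfrac12+\frac{\zeta^p+\zeta^{-p}}{2\sqrt2}.$$
It has $P(0)>1$ and takes the values $0,1$ at $2p$ points of $[\alpha,\beta]$.

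(ii) The first claim follows from Theorem 1. For the second, take $p+2$ points $\sigma_j\in\Sigma$ and put $a_j=\prod_{l\ne j}(\sigma_j-\sigma_l)^{-1}$. The map $P\mapsto(a_jP(\sigma_j))_j$ identifies the polynomials of degree at most $p$ with the hyperplane $\sum_jy_j=0$.

A nonempty proper subsum $\sum_{j\in I}a_j$ has a pole along $\sigma_j=\sigma_l$ for $j\in I$, $l\notin I$. It is therefore nonzero for almost every $\Sigma$.

Let $r<1$ exceed the rate of a protocol, and take $q$ from Lemma 2(a) with $d=p$. Then $w\mapsto q(r^{-p}w,\cdot)$ maps $\mathbb D$ into $Y$ and sends $0$ to $a$. At $w=r^p$ it meets the closed set $\{P(0)=0\}$, which does not contain $a$. By Lemma 7, $r^p$ is bounded below independently of the protocol.

The last statement follows from Lemma 1 and $|\Sigma|\le N-1$. ∎

**Remark 4.** For $N/2-1<p\le N-3$ we have proved only that $\gamma_N^{(p)}>0$. We do not know whether it tends to $\gamma$ in this range.

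## V. Examples

**Example 1.** The unweighted four-dimensional hypercube has $\Sigma=\{2,4,6,8\}$, so its one-tap rate is $1/3$. By Theorem 4(ii), constant gains cannot approach rate $0$ at any depth. With period $2$, the polynomial $P=(\lambda-4)(\lambda-6)/8$ can be used in (10). The rate at depth $2n-1$ is then at most $(1-(2/3)^{1/n})^{1/2}$. This is below $0.311$ for $M=7$ and below $0.090$ for $M=99$.

**Example 2.** Fix $p$ and let $\kappa\to\infty$. With $N=\lceil\ln^3\kappa\rceil$ agents, Theorem 3(ii) gives
$$T_N^{(p)}=\sqrt\kappa\,\big(1-\Theta_p(1/\ln\kappa)\big),$$
so one tap is asymptotically optimal in the worst case. With $N=\lceil\ln^{3/2}\kappa\rceil$ agents, every admissible network has a constant-gain protocol with convergence time at most $\sqrt\kappa\,e^{-c\sqrt{\ln\kappa}}$.

## VI. Conclusion

The one-tap rate is not merely the price of an unknown network. On a single known network it remains asymptotically optimal against all memory depths and all periods up to $N/2-1$. For a fixed period, the $\sqrt\kappa$ barrier sets in at order $\ln^2\kappa$ agents. Memory gives arbitrarily small rates on all networks exactly from period $N-2$ onward. The absolute constants have not been optimized, and the asymptotic rate for the periods in Remark 4 remains open.
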